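# A CONVEX PROGRAMMING SCHEME FOR DETERMINING AN EXACT ECONOMIC EQUILIBRIUM AFTER GIFTS TO THE AGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must be added to the endowments in an exchange economy before an exact Walras equilibrium becomes easy to find? Consider $n$ agents and $l$ goods, with concave, nonsatiated utilities and survival possible without trade. It is shown that $O(n\log n)$ convex programs produce larger endowments, together with a classical equilibrium for them, while multiplying the supply of each good by at most $O(\log n\,\log(nl))$. For polyhedral data the scheme runs in polynomial time. The answer changes if the gifts must be proportional to the total endowment. For homogeneous utilities specified by linear programs, and each fixed $n\ge3$, that problem is solvable in polynomial time when the permitted factor exceeds $n/2$, and is PPAD-hard when the factor lies strictly between $1$ and $n/2$.

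**Keywords:** Walras exchange equilibrium, enlarged endowments, convex programming, equilibrium computations, PPAD

## 1. INTRODUCTION

Exchange equilibria exist in great generality [1], but efficient methods for finding them need special structure, such as gross substitutes [6], a fixed number of goods [10], or homogeneous utilities with fixed incomes [11]. The problem is PPAD-hard for Leontief utilities [7] and for separable piecewise linear ones [4]. In the latter case it stays hard when markets may be out of balance by any fixed fraction below $1/11$ [8].

The usual response is to weaken the equilibrium conditions. For fixed incomes and concave utilities, Garg, Tao and Végh [14] obtain from a convex program prices and an allocation giving every agent at least half the utility it could afford. Deride [9] relaxes market clearing in a planner's problem and measures the least slack required.

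The penalty scheme of Jofré, Rockafellar and Wets [16] suggests something else. Once its penalty is large enough, each iterate is an *exact* equilibrium for endowments *larger* than the given ones. Their virtual equilibria are the limits reached as these gifts vanish. The iterates, however, come from variational inequalities whose solution is left open in [16]. This raises the question we address: how large must the gifts be for an exact equilibrium to be computable by convex optimization?

We show that a polylogarithmic multiple of the existing supply is enough, for all concave, nonsatiated utilities and closed convex survival sets that permit survival without trade. Every agent optimizes exactly at the final prices, and every good with a positive price sells out. Results of this kind are called resource augmentation in scheduling [17]. For exchange equilibrium, the factor $n$ follows from Eisenberg's theorem [11] when utilities are homogeneous, by giving each agent a copy of the total endowment. We know of no earlier bound of any size for general concave utilities.

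The composition of the gifts turns out to be decisive. In [16] an agent receives the same increment of every good. For gifts of that form and homogeneous polyhedral utilities, we locate the threshold of tractability exactly, at the factor $n/2$.

Our scheme borrows exponential pricing from online routing [2] and the merging of batches from dynamic data structures [3]. Exponential prices alone leave priced goods unsold, and leave agents holding bundles they would no longer choose. Repairing these defects lowers some prices and can set off further rounds of buying. The main contribution is a price adjustment under which that feedback dies out, whatever the income effects. The hardness proof uses the discovery of Gao, Roghani, Rubinstein and Saberi [13] that even three colors of a many-colored Sperner labeling are hard to bring together. We give a short construction of the version needed.

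The gifts are large, so we do not compute a virtual equilibrium, and our constants are not meant to be practical. We do not settle whether a constant factor suffices when the composition is free.

## 2. EQUILIBRIUM MODEL

There are agents $a=1,\dots,n$, with $n\ge2$, and goods $j=1,\dots,l$. Agent $a$ has an endowment $e_a\in\mathbb R^l_+$, a survival set $X_a\subset\mathbb R^l_+$ and a utility $u_a$. Every good is owned by someone, and units are chosen so that
$$\textstyle\sum_a e_a=\mathbf 1=(1,\dots,1).$$
We write $|q|=\sum_j|q_j|$ and apply $[t]_+=\max\{0,t\}$ to vectors componentwise.

**Ongoing Assumptions** (utility and survival).

(A1) *$X_a$ is closed and convex, and contains a vector $\hat x_a\le e_a$.*

(A2) *$u_a$ is concave and continuous on $X_a$.*

(A3) *$u_a$ has no maximum on $X_a$.*

**Definition 1** (gift equilibrium). *For $K>1$, a $K$-gift equilibrium consists of endowments $e'_a\ge e_a$ with $\sum_ae'_a\le K\mathbf 1$, together with a classical equilibrium for them. That means a nonzero price vector $q\ge0$ and vectors $x_a\in X_a$ such that*

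(a) *$\sum_ax_{aj}\le\sum_ae'_{aj}$ for every $j$, with equality if $q_j>0$;*

(b) *$x_a$ maximizes $u_a(x)$ over $\{x\in X_a\mid q\cdot x\le q\cdot e'_a\}$, and $q\cdot x_a=q\cdot e'_a$.*

*It is* uniform *if each gift $e'_a-e_a$ is a multiple of $\mathbf 1$.*

The augmentation rule (16) of [16], applied in our units, yields uniform gifts.

**Definition 2** (special data). *The economy is* polyhedral *if the endowments are rational and the hypograph of each $u_a$ over $X_a$ is given by rational linear inequalities, with auxiliary variables allowed. It is* homogeneous *if $X_a=\mathbb R^l_+$ and each $u_a$ is nondecreasing and positively homogeneous of degree one.*

The cost of reaching a utility level $v$ at prices $q\ge 0$ is
$$c_a(q,v)=\inf\{q\cdot x\mid x\in X_a,\ u_a(x)\ge v\}.$$
It is nondecreasing in $q$.

**Proposition 1** (distribution of the gifts). *Suppose that $q\ge0$, $x_a\in X_a$ and $v_a\le u_a(x_a)$ satisfy*
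$$q\cdot x_a=c_a(q,v_a)>q\cdot e_a\quad\text{for all }a.$$
*Suppose also that $D=\sum_ax_a$ has $D\le K\mathbf 1$, with $D_j\ge1$ whenever $q_j>0$. Then $q$ and the $x_a$ furnish a $K$-gift equilibrium.*

**Proof.** Let $g=[D-\mathbf 1]_+$ and $\sigma_a=q\cdot(x_a-e_a)>0$. Then $q\cdot g=\sum_a\sigma_a$. The endowments $e'_a=e_a+(\sigma_a/q\cdot g)\,g$ satisfy (a), have total at most $K\mathbf 1$, and give $q\cdot e'_a=q\cdot x_a$.

Suppose an affordable $x\in X_a$ had $u_a(x)>u_a(x_a)$. Moving it slightly toward $\hat x_a$ would give utility above $v_a$ at a cost below $c_a(q,v_a)$, which is impossible. □

**Theorem 1** (polylogarithmic gifts). *Let $L=\lceil\log_24n\rceil$ and*
$$K=2304\,L\,(\lceil\log_2l\rceil+3L)+2.$$
*Under (A1)–(A3), a $K$-gift equilibrium is obtained by solving exactly, with their multipliers, at most $4nL$ convex programs that involve one agent each and $n+1$ that involve all the agents. For a polyhedral economy these are linear programs, and a rational $K$-gift equilibrium is computed in polynomial time.*

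**Theorem 2** (threshold for uniform gifts). *Fix $n\ge3$ and a rational $K>1$, and consider homogeneous polyhedral economies with $n$ agents.*

(a) *If $K>n/2$, a uniform $K$-gift equilibrium can be computed in polynomial time.*

(b) *If $K<n/2$, the task is PPAD-hard, even with $n(n+1)$ goods and even if only the utility levels in such an equilibrium are requested, to polynomially many digits.*

The utilities in (b) are described with auxiliary variables, so there is no conflict with [10]. For large $n$, Theorem 1 applies to those same economies with $K=O(\log^2n)$.

Theorem 1 will be proved in Section 4, and the two parts of Theorem 2 in Sections 5 and 6.

## 3. VARIATIONAL REPRESENTATION

Two convex problems drive the scheme. The first holds utility levels fixed and changes a price only when demand for that good reaches an end of the interval $[1,K]$.

**Proposition 2** (market problem). *Let $q\ge0$, and suppose that $y_a\in X_a$ satisfy $u_a(y_a)\ge v_a$ and $\sum_ay_a<K\mathbf 1$. Then the problem*
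$$\text{minimize }\sum_jq_j\max\{1,D_j\}\ \text{ subject to }\ D=\sum_ax_a\le K\mathbf 1,\quad x_a\in X_a,\quad u_a(x_a)\ge v_a\tag{1}$$
*has a solution and a multiplier $q'\ge0$ such that $q'\cdot x_a=c_a(q',v_a)$ for all $a$, and*
$$q'_j>q_j\Rightarrow D_j=K,\qquad q'_j<q_j\Rightarrow D_j\le1,\qquad q'_j>0\Rightarrow D_j\ge1.\tag{2}$$

**Proof.** The feasible set is nonempty and compact. Let $\varphi(D)$ be the objective plus the indicator of $D\le K\mathbf 1$. We are minimizing $\varphi$ over the convex set $\sum_a\{x\in X_a\mid u_a(x)\ge v_a\}$, and $\varphi$ is continuous at the point $\sum_ay_a$ of that set.

By [19, Theorem 23.8], there is $q'\in\partial\varphi(D)$ whose inner product over the set is minimized at $D$. Hence each $x_a$ minimizes cost. The $j$th factor of $\partial\varphi(D)$ is $\{0\}$, $[0,q_j]$, $\{q_j\}$ or $[q_j,\infty)$, according as $D_j<1$, $D_j=1$, $1<D_j<K$ or $D_j=K$. This gives (2). □

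The second problem lets one agent buy, subject to a penalty on its largest purchase. The penalty becomes a small rise in prices.

**Proposition 3** (purchase problem). *Let $q\ge0$, $b>q\cdot e_a$ and $0<\eta<1$. Then the problem*
$$\text{maximize }u_a(y)\ \text{ over }y\in X_a\ \text{ subject to }\ q\cdot y+\eta b\,y_j\le2b\quad(j=1,\dots,l)\tag{3}$$
*has a solution $y$, and $y\le(2/\eta)\mathbf 1$. Its multipliers yield $\rho\ge0$ with $|\rho|=\eta b$ and*
$$(q+\rho)\cdot y=c_a(q+\rho,u_a(y))=2b.\tag{4}$$

**Proof.** The constraints imply the bound on $y$, and $\hat x_a$ satisfies them strictly. There are therefore a solution $y$ and Kuhn–Tucker multipliers $\lambda_j\ge0$. Their sum $\lambda$ is positive by (A3).

Put $\rho_j=\eta b\lambda_j/\lambda$. Then $y$ maximizes $u_a(x)-\lambda(q+\rho)\cdot x$ over $X_a$, so it minimizes cost at its own utility level. Complementary slackness gives $(q+\rho)\cdot y=2b$. □

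## 4. ITERATIVE SCHEME

Set
$$\eta=\frac1{576L},\qquad Z=\frac2\eta\,(\lceil\log_2l\rceil+3L),\qquad\text{so that}\quad K=2Z+2.$$
The scheme maintains an unnormalized price vector $q$. For each agent it keeps a *reference bundle* $y_a$, the level $v_a=u_a(y_a)$, a positive integer *weight* $B_a$, and a *counter* $d_a$. The reference bundles serve to keep (1) strictly feasible. They are not the final consumption vectors.

The counter records how much price changes may have hurt the agent. Whenever $q$ changes to $q'$, we add to $d_a$ the amount
$$[q'-q]_+\cdot e_a+[q-q']_+\cdot x_a.\tag{5}$$
Prices fall only in Step 3 below, and $x_a$ in (5) refers to the solution of (1) found in that step.

Agents file *requests*, each carrying the agent's weight at the time of filing. Requests are grouped in *batches*, whose weight is the sum of the weights of their requests. Batches are kept on a stack, each with a positive vector $w\in\mathbb R^l$.

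Initially $q=0$, the stack is empty, and every agent has $d_a=0$ and files a request with $B_a=1$. A *round* has four steps. To "round $q$" means to increase each component to a multiple of $\eta/l$, which adds less than $\eta$ to $|q|$.

**Step 1** (merging). Form a batch from the new requests. As long as the top batch of the stack weighs less than twice the current batch, remove it and absorb its requests. Let $\beta$ be the resulting weight, and call the agents having a request in the batch its *members*. Discard their reference bundles. Let $w$ be a copy of the vector now on top of the stack, or $\mathbf 1$ if the stack is empty.

**Step 2** (purchases). Fix $\tau=\eta\beta/|w|$, raise $q$ by $\tau w$, and round $q$. Then do the following for each member $a$ in turn.

- Solve (3) with $b=B_a+q\cdot e_a$, and raise $q$ by $\rho$.
- Adopt the solution as $y_a$, and set $v_a=u_a(y_a)$.
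- Multiply each $w_j$ by $1+\eta y_{aj}/2$, raise $q$ by $\tau$ times the increment of $w$, and round $q$.

Put the batch on the stack with the final $w$.

**Step 3** (market). Solve (1) and replace $q$ by $q'$.

**Step 4** (requests). Each agent with $d_a\ge B_a$ resets $d_a=0$ and $B_a=1+\lfloor q\cdot e_a\rfloor$, and files a request. If there is no such agent, stop.

Since $q\cdot e_a<B_a$ when a request is filed, (5) ensures that at all times
$$q\cdot e_a\le B_a+d_a.\tag{6}$$

**Proposition 4** (cost of a batch). *Step 2 raises $|q|$ by at most $12\eta\beta$ and multiplies $|w|$ by at most $5$.*

**Proof.** The batch contains all requests filed from some round onward, and hence the latest request of each member. So the members' current weights add up to at most $\beta$. At the start of the round $d_a<B_a$, and (6) gives $q\cdot e_a<2B_a$.

Let $\Delta$ be the total rise of $|q|$ in the step, and let $b_a$ be the value of $b$ used for member $a$. Since $\sum_ae_a=\mathbf 1$, we have $\sum b_a\le3\beta+\Delta$.

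At each purchase $q\ge\tau w$ and $q\cdot y_a\le2b_a$. The increment of $\tau w$ therefore has norm $(\eta/2)\,\tau w\cdot y_a\le\eta b_a$. Together with $\rho$ and the rounding, the purchase raises $|q|$ by at most $3\eta b_a$. The initial rise is at most $2\eta\beta$. Thus
$$\Delta\le2\eta\beta+3\eta(3\beta+\Delta),$$
and $\eta\le1/36$ gives $\Delta\le12\eta\beta$.

It follows that $\sum b_a\le4\beta$. Hence $\tau|w|$, which starts at $\eta\beta$, grows by at most $4\eta\beta$. □

Let $R$ be the cumulative rise of prices in all executions of Step 2. Let $U$ and $F$ be the cumulative sums of $|[q'-q]_+|$ and $|[q-q']_+|$ in Step 3. Because prices start at zero and remain nonnegative,
$$F\le R+U.\tag{7}$$

**Proposition 5** (convergence estimates). *The hypothesis of Proposition 2 holds in every round. After each round $U\le R\le n/12$, and the total weight $W$ of all requests ever filed is at most $2n$.*

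**Proof.** Initially $W=n$. Assume that $W\le2n$ at the start of the present round and of all earlier ones. We verify the assertions for the present round.

*The stack.* Weights at least double going down the stack, so it holds at most $L$ batches. When a batch is absorbed, the merged batch weighs more than $3/2$ times as much. A request therefore takes part in Step 2 at most $1+\log_{3/2}(2n)\le2L$ times. Summing over the rounds so far and using Proposition 4, we get
$$\sum\beta\le4nL,\qquad R\le48\eta nL=n/12.\tag{8}$$

*The reference bundles.* Let $Y$ be the sum of the reference bundles currently held. At the end of Step 2, each of them was bought when one of the batches now on the stack was formed. The top vector $w_j$ is the product of the factors $1+\eta y_j/2$ over all purchases made in forming those batches. Since $\eta y_j/2\le1$ and $1+t\ge2^t$ on $[0,1]$, Proposition 4 gives
$$2^{\eta Y_j/2}\le w_j\le|w|\le5^Ll.$$
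Hence $Y\le Z\mathbf 1$. This also holds during Step 2, where bundles are only added. In particular, Proposition 2 applies in Step 3.

*The market rises.* Consider, over the agents holding reference bundles, the quantity
$$S=\sum_a\big[q\cdot y_a-c_a(q,v_a)\big]\ge0,$$
which starts at zero. Discarding a bundle cannot increase $S$. Adopting a bundle adds zero, by (4). A rise of prices in Step 2 increases $S$ by at most $Z$ times its norm, since $c_a$ is nondecreasing.

In Step 3 we have $c_a(q',v_a)=q'\cdot x_a$ and $c_a(q,v_a)\le q\cdot x_a$. By (2), the change in $S$ is thus at most
$$(q'-q)\cdot(Y-D)\le-(K-Z)\,|[q'-q]_+|+|[q-q']_+|.$$
Adding all the changes and using (7) and $K=2Z+2$, we obtain
$$0\le ZR-(K-Z)U+F\le(Z+1)(R-U).$$
Therefore $U\le R$.

*The requests.* Sum (5) over the agents. The first terms add up to $|[q'-q]_+|$. The second terms add up to at most $|[q-q']_+|$, because a price falls only where $D_j\le1$. So the total ever added to the counters is at most $R+U+F\le4R$.

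An agent files again only when $d_a\ge B_a\ge1$. By (6), its new weight is at most $1+B_a+d_a\le3d_a$, and its counter is then reset. Consequently, after Step 4,
$$W\le n+12R\le2n.\qquad\square$$

**Proof of Theorem 1.** Every round after the first is caused by a request of weight at least $1$, so there are at most $n+1$ rounds. By (8), there are at most $4nL$ purchases.

Consider the surplus $\sigma_a=c_a(q,v_a)-q\cdot e_a$. When $y_a$ is adopted, (4) gives
$$\sigma_a\ge2b-(b-B_a)-\eta b\ge B_a.$$
Each later price change lowers $\sigma_a$ by at most the amount (5). This is clear for the rises in Step 2. In Step 3 it follows from
$$c_a(q',v_a)=q'\cdot x_a\ge c_a(q,v_a)-[q-q']_+\cdot x_a.$$
A reset of the counter is always followed by a new purchase. At termination, therefore, $\sigma_a\ge B_a-d_a>0$ for every agent. By (2), the last solution of (1) meets the hypotheses of Proposition 1.

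For polyhedral data, (1) and (3) are linear programs. The prices entering them are multiples of $\eta/l$ with $|q|\le n/6$, and the weights are integers at most $2n$. The instances of (3) thus have uniformly polynomial encoding length. So do their computed solutions, the levels $v_a$, and hence the instances of (1). The vectors $w$, the counters and the final gifts are formed from sums, products and quotients of polynomially many such numbers, and have polynomial length as well. □

## 5. UNIFORM GIFTS

In a homogeneous economy, write $c_a(q)=c_a(q,1)$, so that $c_a(q,v)=v\,c_a(q)$ for $v\ge0$. The factor $n/2$ will be reached by varying the income of a single agent in a piecewise linear version of Eisenberg's program [11].

**Proof of Theorem 2(a).** Scale the utilities so that $u_a(\mathbf 1)=1$. Then $c_a(q)\le|q|$. Let $\varepsilon=\min\{1,2K/n-1\}$, and choose $\delta=(1+\varepsilon)^{-N}<1/(6n)$ with $N$ an integer.

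Let $\psi$ be a concave piecewise linear function with slope $(1+\varepsilon)^{-k}$ on $[(1+\varepsilon)^k,(1+\varepsilon)^{k+1}]$ for $k=-N,\dots,0$, the first and last pieces being extended. A supergradient $\xi$ of $\psi$ at $t\in[0,1]$ satisfies $t\xi\le1+\varepsilon$. It also satisfies $t\xi\ge1$, unless $\xi=1/\delta$.

For $s\in[1,2n]$, give one agent the weight $B_a=s$ and all others $B_a=1$. Consider the linear program
$$\text{maximize }\sum_aB_a\,\psi(u_a(x_a))\ \text{ subject to }\ \sum_ax_a\le\mathbf 1,\quad x_a\ge0.$$
For a solution and a multiplier $q$, each $x_a$ maximizes $B_a\psi(u_a(x))-q\cdot x$. Hence $q\cdot x_a=u_a(x_a)c_a(q)$, and $u_a(x_a)$ maximizes $B_a\psi(t)-t\,c_a(q)$ over $t\ge0$. It follows that
$$|q|=\sum_aq\cdot x_a\le(1+\varepsilon)(n-1+s)<6n.\tag{9}$$
So $c_a(q)<B_a/\delta$. This forces $u_a(x_a)\ge\delta$, and therefore $q\cdot x_a\ge B_a$.

It suffices to find $s$ and $q$ with
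$$q\cdot e_a\le KB_a\quad\text{for all }a.\tag{10}$$
Indeed, the bundles $Kx_a$ then form an equilibrium for the endowments $e_a+\zeta_a\mathbf 1$, where $\zeta_a=q\cdot(Kx_a-e_a)/|q|$. These numbers are nonnegative and add up to $K-1$.

Start with $s=1$. If (10) fails, call an offending agent $1$ and give it the variable weight. Let $I(s)$ be the interval of values of $q\cdot e_1-Ks$ as $q$ ranges over the multipliers. This mapping is bounded, has nonempty convex values and has closed graph. The interval $I(1)$ contains a positive number. By (9), $I(2n)$ is negative, since there $|q|<6K\le2nK$. Thus $0\in I(s)$ for some $s$. For a corresponding multiplier,
$$\sum_{a\ne1}q\cdot e_a=|q|-Ks\le(1+\varepsilon)n-K\le K,$$
where we used $s\ge1$ and $1+\varepsilon\le K$. So (10) holds.

It remains to find a root. The parameter $s$ enters only the objective, and linearly. By complementary slackness, the roots form a finite union of closed intervals, each the projection of a polyhedron of polynomial encoding length. Their endpoints therefore have denominators at most $2^M$, for a computable polynomial bound $M$.

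We can evaluate $I(s)$ by linear programming. Bisection either meets a root or encloses one between two nonroots less than $2^{-2M}$ apart. In the latter case the enclosing interval contains one of the endpoints just described. That endpoint is its only rational with denominator at most $2^M$, and continued fractions recover it. □

## 6. EXAMPLES

A *linear circuit* has rational constants and gates for addition, maximum, and multiplication by rational constants. Mehta [18] proved that finding a fixed point of a map $[0,1]^2\to[0,1]^2$ given by such a circuit is PPAD-complete. Embed the square affinely in the simplex $\Sigma=\{\xi\in\mathbb R^3_+\mid|\xi|=1\}$ and retract onto it. The same problem is then PPAD-hard for circuits $f:\Sigma\to\Sigma$.

Moreover, there is a computable $\gamma\in(0,1)$, of polynomial length, such that any rational $\xi\in\Sigma$ with $\|f(\xi)-\xi\|_\infty\le3\gamma$ yields an exact fixed point; see [12]. To obtain it, minimize the residual by linear programming on a linear piece of $f$ containing $\xi$. The optimal value is either zero or larger than $3\gamma$.

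**Example 1** (hardness below $n/2$). *Let $n\ge3$ and $1<K<n/2$. From $f$ one can construct in polynomial time a homogeneous polyhedral economy, with $n$ agents and $n(n+1)$ goods, in which the utility levels of any uniform $K$-gift equilibrium reveal a fixed point of $f$. This proves Theorem 2(b).*

**Detail.** Choose rationals $\theta>1/n$ and $\kappa\in(0,1)$ with $(1+\kappa)\theta K\le1/2$. We first label the utility vectors so that three simultaneous labels reveal a fixed point. We then build an economy in which only the goods of labeled agents have positive prices.

*The labels.* Multiply each constant input of the circuit by $\xi_1+\xi_2+\xi_3$. This gives a homogeneous circuit $\tilde f$ with $\tilde f(\xi)=|\xi|f(\xi/|\xi|)$ for nonzero $\xi\ge0$. On $\mathbb R^3_+$ define
$$T_i(\xi)=\min\big\{\xi_i,\ [\xi_i+\gamma|\xi|-\tilde f_i(\xi)]_+\big\}.$$
Then $0\le T(\xi)\le\xi$. If all three components of $T(\xi)$ are positive, then $\xi/|\xi|$ has residual less than $2\gamma$. We also have
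$$\max_iT_i(\xi)\ge\gamma|\xi|/3.\tag{11}$$
To see this, take $|\xi|=1$. The indices with $\xi_i\ge\gamma/3$ carry mass at least $1-2\gamma/3$, so one of them has $f_i(\xi)\le\xi_i+2\gamma/3$.

Given a nonzero $v\in\mathbb R^n_+$, start from the vector with components $[\theta|v|-v_i]_+$. Apply $T$ to every triple of coordinates in a fixed order, and call the result $\Phi(v)$. By (11),
$$\max_i\Phi_i(v)\ge(\theta-1/n)(\gamma/3)^{n^3}|v|>0.\tag{12}$$
The *labels* of $v$ are the indices attaining this maximum. Since coordinates never increase, every label $i$ satisfies
$$v_i<\theta|v|.\tag{13}$$

If $v$ has three labels, then $T$ had a positive output when it was applied to that triple. Its normalized input therefore had residual below $2\gamma$. The norm of that input is at least the bound in (12), and the circuits have at most exponential Lipschitz constants. Polynomially many digits of $v/|v|$ thus suffice to find, by testing all triples, a point with residual at most $3\gamma$.

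*Convex form of the labels.* Reading the norms as coordinate sums, $\Phi$ is a homogeneous circuit on all of $\mathbb R^n$. Each gate is a difference $g-h$ of sublinear functions built from linear ones by sums, positive multiples and maxima. This follows by induction, using
$$\max\{g-h,\ g'-h'\}=\max\{g+h',\ g'+h\}-(h+h').$$
Write $\Phi_i=g_i-h_i$ and put $G_i=g_i+\sum_{k\ne i}h_k$. Since $G_i-\Phi_i$ is independent of $i$, the labels are the indices maximizing $G_i(v)$.

Replacing each gate by inequalities and dualizing, we get $G_i(v)=\max\{v\cdot z\mid z\in\Gamma_i\}$, where $\Gamma_i$ is a polytope with a polynomial-size description in auxiliary variables. A common positive scaling and a common translation do not change the labels. We may therefore assume $\Gamma_i\subset[0,1/n]^n$.

*The economy.* The goods are the pairs $(i,k)$ with $1\le i\le n$ and $0\le k\le n$. Agent $i$ owns one unit of each good $(i,k)$ and nothing else. Let $C$ consist of the price vectors $p$ of the form
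$$(p_{i0},p_{i1},\dots,p_{in})=\mu_i\,(1-|z^i|,\ z^i),\qquad z^i\in\Gamma_i,\quad\mu\ge0,\quad|\mu|=1.$$
This is a polytope in the price simplex. Homogenizing the descriptions of the $\Gamma_i$ gives a polynomial-size description of it. Define
$$m_a(p)=\sum_{i,k}p_{ik}+\kappa\sum_ip_{ia},\qquad u_a(x)=\min\{p\cdot x\mid p\in\operatorname{cone}C,\ m_a(p)=1\}.$$
These utilities are concave, nondecreasing and homogeneous, and they are positive at $\mathbf 1$. Linear programming duality supplies the description required in Definition 2, along with the formula
$$c_a(q)=\max\{m_a(p)\mid p\in\operatorname{cone}C,\ p\le q\}.\tag{14}$$
In particular, $c_a=m_a$ on $C$. Uniform $K$-gift equilibria exist by [1], since a small uniform gift makes every endowment strictly positive.

*Its equilibria.* Take any such equilibrium, with total endowment $t\mathbf 1$, prices $|q|=1$, and utility levels $v_a=u_a(x_a)$. Optimality gives $q\cdot x_a=v_ac_a(q)$. For every $p$ in the price simplex, therefore,
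$$\sum_av_ac_a(p)\le p\cdot\sum_ax_a\le t=\sum_av_ac_a(q).\tag{15}$$
In particular, $v\ne0$.

We claim that $q\in C$. Let $s$ be the largest number with $sp^*\le q$ for some $p^*\in C$. Then $|q-sp^*|=1-s$. If $s<1$, then (14) gives, for every $a$,
$$c_a(q)\le s+\kappa\Big(s\sum_ip^*_{ia}+1-s\Big)<m_a(p^*)=c_a(p^*).$$
This contradicts (15). Hence $s=1$ and $q=p^*\in C$.

On $C$, the left side of (15) equals $|v|+\kappa\sum_i\mu_i\,v\cdot z^i$. Since $q$ maximizes it, the coefficient $\mu_i$ of $q$ is positive only if $i$ is a label of $v$. We also get $1/2\le|v|\le t\le K$. For a label $i$, the budget condition and (13) give
$$\mu_i=q\cdot e_i\le q\cdot x_i=v_i\,m_i(q)<(1+\kappa)\theta K\le1/2.$$
The $\mu_i$ add up to $1$, so $v$ has at least three labels. □

Finally, freedom of composition does not make very small gifts tractable. The following adapts the reduction in [7]; compare [15].

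**Example 2** (small gifts of any composition). *For every fixed $c>0$, finding a $(1+n^{-c})$-gift equilibrium is PPAD-hard for Leontief utilities, with $n$ part of the input.*

**Detail.** Take an $m\times m$ game with payoff matrices $A$ and $A'$ having entries in $[1,2]$, and let $n=2m$. Each row and each column has an agent, who owns one unit of a corresponding good. Per unit of utility, row agent $i$ needs $A'_{ij}$ of every column good $j$, and column agent $j$ needs $A_{ij}$ of every row good $i$.

Consider a $(1+\delta)$-gift equilibrium with $\delta\le1$ and $|q|=1$. Let $v$ and $v'$ be the utility vectors of the row and column agents. Optimizing agents waste no priced goods, so $(Av')_i\le1+\delta$ for all $i$, and $(Av')_i\ge1$ if row good $i$ is priced. The same holds for the columns.

Each side spends at least the value of its own goods on the goods of the other side. Each side's goods therefore have total price at least $1/3$, and it follows that $|v|,|v'|\ge1/2$. Agents whose own goods are free have total income at most $\delta$, and hence total utility at most $3\delta$.

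Normalize $v$ and $v'$ to mixed strategies. Each puts mass at most $6\delta$ on unpriced actions, while priced actions are within $2\delta$ of a best reply. They thus form an $8\delta$-approximate Nash equilibrium. Finding an $m^{-c'}$-approximate Nash equilibrium is PPAD-hard for every fixed $c'>0$ [5]. □
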